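\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{defn}[thm]{Definition}
\algrenewcommand\algorithmicloop{\textbf{repeat}}

\title{The Number of Parametric Minimizations\\ Needed to Balance a Submodular Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bfseries Abstract:}
J\"uttner and Szab\'o compute the minimum spread of a submodular flow on $m$ edges by minimizing $\Oh(m^2)$ members of a two-parameter family of submodular functions. We determine how many minimizations are needed when the input function is accessed through this family. For deterministic algorithms the answer is $\Theta(m^2)$, so their bound is optimal in this model. For randomized algorithms it is $\Theta(m^{4/3})$, and on Eulerian graphs it is $\Theta(m)$ in both cases. The weighted problem on $n$ nodes needs $\Omega(n^2)$ such minimizations, even with randomization and $\Oh(n)$ edges. This is tight up to a logarithmic factor when the reciprocal weights are polynomially bounded integers.
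\end{quote}

\section{Introduction}

In a balanced optimization problem, as studied by Martello, Pulleyblank, Toth and de Werra~\cite{MPTW}, the largest and the smallest component of a solution should be as close as possible. Scutell\`a~\cite{Scutella} treated network flows, and J\"uttner and Szab\'o~\cite{JS} treated submodular flows. For a graph with $n$ nodes and $m$ edges, the algorithms of~\cite{JS} perform $\Oh(m)$ submodular function minimizations in the Eulerian case and $\Oh(m^2)$ in general. With edge weights, they perform $\Oh(n^4m^6\log^6m)$ iterations of $n^2+\Oh(m\log^2m)$ minimizations each.

All of these algorithms learn about the input in the same way. They propose an interval $[\kappa,\kappa+\sigma]$ for the flow values, and a minimization returns the cut condition with the least slack. We call such algorithms \emph{parametric}. The Discrete Newton Method, the Handler--Zang method, bisection and cutting plane methods in the $(\kappa,\sigma)$-plane are all of this type. We show that the optimal worst case number of minimizations of a parametric algorithm for the unweighted problem is as follows.
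\begin{center}
\begin{tabular}{l|cc}
 & deterministic & randomized\\ \hline
Eulerian graphs & $\Theta(m)$ & $\Theta(m)$\\
general graphs & $\Theta(m^2)$ & $\Theta(m^{4/3})$
\end{tabular}
\end{center}
The upper bounds $\Oh(m)$ and $\Oh(m^2)$ are those of~\cite{JS}. The four lower bounds and the upper bound $\Oh(m^{4/3})$ are proved here. Only minimizations are counted. The lower bounds do not apply to algorithms that evaluate the input function on sets of their own choice, or that minimize other functions derived from it.

Apart from~\cite{JS}, the closest earlier work concerns a single parameter. Goemans, Gupta and Jaillet~\cite{GGJ} proved that the Discrete Newton Method solves line search in a submodular polyhedron in $\Oh(n^2)$ iterations. They also constructed a submodular function with $\Omega(n^2)$ geometrically growing values. This shows that a step of their analysis is tight, but it is not a lower bound for an algorithm. Gupta and Zhu~\cite{GZ} recently gave a weakly polynomial, non-parametric algorithm for line search, and left the improvement of the quadratic bound open. Dadush, V\'egh and Zambelli~\cite{DVZ} solve general linear programs exactly from a separation oracle, but their bound depends on the right hand sides. We know of no earlier lower bound for the Balanced Submodular Flow Problem.

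Our lower bounds combine geometrically growing values, as in~\cite{GGJ}, with a resisting oracle in the sense of Nemirovski and Yudin~\cite{NY}. The adversary deletes extreme points of a planar point set. The main task is to keep the function submodular during $\Omega(m^2)$ deletions whose order depends on the algorithm. The exponent $4/3$ comes from the theorem of Har-Peled and Lidick\'y~\cite{HL} that the $k\times k$ grid has $\Theta(k^{4/3})$ convex layers, and we adapt both of their counting arguments.

Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:upper} the randomized algorithm. Weights are considered in Section~\ref{sec:weighted}.

\section{Preliminaries}

Let $G=(V,A)$ be a directed graph with $n$ nodes, none of them isolated, and $m\ge2$ edges. Parallel edges are allowed. For $X\subseteq V$, the numbers of edges entering and leaving $X$ are $\varrho(X)$ and $\delta(X)$, and $\partial(X):=\varrho(X)-\delta(X)$. A subscript $x\in\R^A$ means that each edge $e$ is counted with multiplicity $x(e)$.

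\begin{defn}
Let $b:2^V\to\Z$ be submodular. A \emph{submodular flow} is a vector $x\in\R^A$ with $\partial_x(X)\le b(X)$ for all $X\subseteq V$. Its \emph{spread} is $\max_ex(e)-\min_ex(e)$, and $\sigma^*$ denotes the minimum spread.
\end{defn}

As in~\cite{JS}, we assume that $b(X)\ge0$ whenever $\varrho(X)=\delta(X)=0$.

\begin{thm}[Frank~\cite{Frank}]
For $l\le u$, a submodular flow with $l\le x\le u$ exists if and only if $\varrho_l(X)-\delta_u(X)\le b(X)$ for all $X\subseteq V$.
\end{thm}

Hence $\sigma^*$ is the optimum of a linear program in the two variables $\kappa$ and $\sigma$:
\begin{equation}\label{eq:lp}
\sigma^*=\min\{\sigma:\ \sigma\ge0,\quad b(X)+\sigma\delta(X)-\kappa\partial(X)\ge0\quad\forall X\subseteq V\}.
\end{equation}

\begin{defn}
A \emph{call} at $(\kappa,\sigma)$, where $\sigma\ge0$, returns a minimizer $X$ of $b+\sigma\delta-\kappa\partial$ and the value $b(X)$. A \emph{parametric algorithm} is given $G$ and the values of $b$ on $\emptyset$, on the singletons and on the complements of these sets. It obtains all further information on $b$ by calls, and it has to output $\sigma^*$. Between calls, it may perform any computation on real numbers.
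\end{defn}

By submodularity, the given values yield an upper bound on $\max|b|$. In particular, minimization over the sets with $\delta(X)=0$, which is also used in~\cite{JS}, amounts to a call with a large $\sigma$. In the lower bounds, a randomized algorithm only has to be correct with probability $2/3$ on each input. Its cost is the worst case expected number of calls.

The following known results will be used.

\begin{thm}[Jarn\'ik~\cite{Jarnik}]\label{thm:jarnik}
A convex polygon with vertices in $\{0,\dots,m\}^2$ has $\Oh(m^{2/3})$ vertices.
\end{thm}

\begin{thm}[Gr\"unbaum~\cite{Grunbaum}]\label{thm:centroid}
A line through the centroid of a planar convex body leaves at most $5/9$ of the area on either side.
\end{thm}

\begin{thm}[Eisner and Severance~\cite{ES}]\label{thm:es}
A concave piecewise linear function with $k$ pieces on a given interval can be determined by $\Oh(k)$ queries, each returning a supporting line at a chosen point.
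\end{thm}

\begin{thm}[Goemans, Gupta and Jaillet~\cite{GGJ}]\label{thm:ggj}
Let $f\ge0$ be submodular on $n$ elements, and let $X_1,\dots,X_k$ satisfy $0<4f(X_i)\le f(X_{i+1})$ for $i<k$. Then $k\le\binom{n+1}2+1$.
\end{thm}

This form of the last theorem follows from the original by subtracting $\min f$ and replacing $X_1$ with a minimizer.

\section{Lower Bounds}\label{sec:lower}

The results of this section hold even if $\sigma<0$ is allowed and each call returns all minimizers. Put
\[
q(X):=(\varrho(X),\delta(X)),\qquad w:=(-\kappa,\kappa+\sigma).
\]
Then a call minimizes $b(X)+\ip w{q(X)}$, and $\sigma$ is the sum of the coordinates of $w$. We give one construction, and then specialize it to Eulerian and to non-Eulerian graphs.

\subsection{Frames}

A \emph{frame} consists of an integer $k\ge1$ and pairs $(u_1,v_1),\dots,(u_s,v_s)$ of nonzero vectors in $\Z^2$. The node set of its graph is the disjoint union of linearly ordered sets
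\[
R^-,\ U_1,W_1,\ \dots,\ U_s,W_s,\ R^+,\qquad |U_h|=|W_h|=k,\quad |R^-|,|R^+|\ge2,
\]
which we call \emph{chains}. The nodes of $U_h$ are labelled by $u_h$, and those of $W_h$ by $v_h$. A node with label $(\alpha,\alpha')$ has
\begin{itemize}
\item $\alpha$ edges from $R^+$ if $\alpha>0$, and $-\alpha$ edges to $R^-$ if $\alpha<0$;
\item $\alpha'$ edges to $R^+$ if $\alpha'>0$, and $-\alpha'$ edges from $R^-$ if $\alpha'<0$.
\end{itemize}
The choice of the endpoints within $R^\pm$ plays no role in the proofs. Unless stated otherwise, the $j$th edge of each group uses the $j$th node, and $R^\pm$ are just large enough for this. Then there are no parallel edges.

Let $C_0:=R^-$ and $C_h:=C_{h-1}\cup U_h\cup W_h$. A set $X$ is \emph{inner} if $C_{h-1}\subseteq X\subseteq C_h$ for some $1\le h\le s$, and \emph{outer} otherwise. In the first case
\[
q(X)=q(C_{h-1})+|X\cap U_h|\,u_h+|X\cap W_h|\,v_h.
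\]
Let $Q_h$ be the set of these points and $Q:=Q_1\cup\dots\cup Q_s$. A vector $d$ is \emph{generic} if $\ip d\cdot$ is injective on $Q$.

\begin{defn}
Let $N$ be a positive integer. A point $p\in Q$ is \emph{$d$-shallow} if at most $N$ points $p'\in Q$ satisfy $\ip d{p'}<\ip dp$. The frame is \emph{$N$-stable} if the following hold.
\begin{enumerate}
\item[(a)] If $d$ is generic and $Q_h$ contains a $d$-shallow point, then $\ip d{u_h}\ip d{v_h}<0$.
\item[(b)] Some $p^*\in Q$ with two equal, positive coordinates is not $d$-shallow for any generic $d$.
\end{enumerate}
\end{defn}

\subsection{The Submodular Function}

Fix an $N$-stable frame and $1\le T\le N$. Let $H:=100N|Q|^2$ and $\Lambda:=2mH$. An instance is described by
\begin{itemize}
\item a \emph{peeling} $Q=S_0\supseteq S_1\supseteq\dots\supseteq S_T$, in which $|Q\setminus S_T|\le N$ and every point of $S_{t-1}\setminus S_t$ is a vertex of $\conv S_{t-1}$;
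\item \emph{digits} $\xi_1,\dots,\xi_T\in\{0,\dots,H-1\}^2$.
\end{itemize}
Let $w_t:=\sum_{i\le t}\Lambda^{T-i}\xi_i$. The coordinates of a point $p\in Q$ are nonnegative and add up to at most $m$. Therefore
\begin{equation}\label{eq:tail}
0\le\ip{w_{t'}-w_t}p\le\Lambda^{T-t}\qquad(0\le t\le t'\le T).
\end{equation}
Define
\[
\beta(p):=\begin{cases}\Lambda^{T-t}-\ip{w_t}p&\text{if }p\in S_{t-1}\setminus S_t,\\ -\ip{w_T}p&\text{if }p\in S_T.\end{cases}
\]
Thus the value of a point deleted in step $t$ depends on the first $t$ digits only. By~\eqref{eq:tail}, we have $|\beta|\le\Lambda^T$. Moreover, the function $f(p):=\beta(p)+\ip{w_T}p$ vanishes on $S_T$ and satisfies
\begin{equation}\label{eq:scale}
\Lambda^{T-t}\le f(p)\le2\Lambda^{T-t}\qquad(p\in S_{t-1}\setminus S_t).
\end{equation}

\begin{claim}\label{cl:monge}
We have $p^*\in S_T$. If $p$, $p+u_h$, $p+v_h$ and $p+u_h+v_h$ belong to $Q_h$, then
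\[
\beta(p+u_h)+\beta(p+v_h)\ge\beta(p)+\beta(p+u_h+v_h).
\]
\end{claim}
\begin{proof}
A point deleted in step $t$ minimizes $\ip d\cdot$ over $S_{t-1}$ for some generic $d$. All points with a smaller value were deleted earlier, so it is $d$-shallow. Hence $p^*$ is never deleted.

It suffices to prove the inequality for $f$. It is clear if $p$ and $p+u_h+v_h$ are both in $S_T$. Otherwise let $t$ be the first step deleting one of them, and take $d$ as above. By~(a), one of $p+u_h$ and $p+v_h$ has a smaller value of $\ip d\cdot$ than both of them. This point was deleted before step $t$. By~\eqref{eq:scale}, its $f$-value is at least
$\Lambda^{T-t+1}\ge4\Lambda^{T-t}\ge f(p)+f(p+u_h+v_h)$.
\end{proof}

The values $\beta$ have to be extended to all subsets of $V$ so that the outer sets reveal nothing about the digits. Let $\pi(X)$ be the number of pairs $x<y$ in a common chain with $x\notin X$ and $y\in X$. With $\psi(i):=i(2n-i)$, let
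\[
D(X):=\pi(X)+\sum_{h=0}^s\psi(|C_h\setminus X|)\,\psi(|X\setminus C_h|),
\]
and define
\[
b(X):=4\Lambda^TD(X)+\begin{cases}\beta(q(X))&\text{if $X$ is inner,}\\0&\text{if $X$ is outer.}\end{cases}
\]

\begin{lem}\label{lem:instance}
The function $b$ is submodular, $b(\emptyset)=b(V)=0$, and $\sigma^*$ is the sum of the coordinates of $w_T$. The initial data of a parametric algorithm are the same for all peelings and digits. The answer to a call at $w$ is determined by the minimum and the minimizers of $\beta(p)+\ip wp$ over $Q$.
\end{lem}
\begin{proof}
For distinct nodes $x,y\notin X$ and a set function $g$, write
\[
\nabla g:=g(X+x)+g(X+y)-g(X)-g(X+x+y).
\]
We have to show $\nabla b\ge0$. The value $\nabla\pi$ is $1$ if $x$ and $y$ are in a common chain, and $0$ otherwise. Put $i=|C_h\setminus X|$ and $j=|X\setminus C_h|$. The $h$th term of the sum contributes to $\nabla D$ the amount
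\[
\begin{cases}
(\psi(i)-\psi(i-1))(\psi(j+1)-\psi(j))\ge1&\text{if exactly one of $x,y$ is in $C_h$,}\\
2\psi(j)&\text{if }x,y\in C_h,\\
2\psi(i)&\text{if }x,y\notin C_h.
\end{cases}
\]
So $\nabla D$ is a nonnegative integer. If it is positive, then $\nabla b\ge0$ because $|\beta|\le\Lambda^T$. If it is zero, then $x$ and $y$ lie in different chains and no $C_h$ separates them. Thus, up to symmetry, $x\in U_h$ and $y\in W_h$ for some $h$. The terms $h-1$ and $h$ then give $C_{h-1}\subseteq X\subseteq C_h$. All four sets are inner, and Claim~\ref{cl:monge} applies.

The point $w_T\ge0$ is feasible for~\eqref{eq:lp}, since $f\ge0$ and $b$ is nonnegative on outer sets. Each $p\in Q$ equals $q(X)$ for an inner set with $D(X)=0$, namely one meeting every chain in an initial segment. For $p=p^*$, the constraint of this set reads $\ip{w-w_T}{p^*}\ge0$. Hence $w_T$ is optimal.

Finally, $D$ and the values on outer sets do not depend on the peeling or the digits. The sets with initially given values are outer, as $|R^\pm|\ge2$. An inner set can be a minimizer only if $D(X)=0$ and $q(X)$ minimizes $\beta(p)+\ip wp$ over $Q$. This proves the last two statements.
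\end{proof}

Since $N<|Q|\le(m+1)^2$, the values of $b$ have $\Oh(T\log m)$ bits.

\begin{lem}\label{lem:lower}
Suppose that a frame is $N$-stable and that the convex hull of each subset of $Q$ has at most $\nu$ vertices. On the graph of the frame, every deterministic parametric algorithm needs at least $N$ calls, and every randomized one has cost at least $\frac12\lfloor N/\nu\rfloor$.
\end{lem}
\begin{proof}
Suppose that $\xi_1,\dots,\xi_{t-1}$ are fixed and the $t$th call is made at $w$. The digit $\xi_t$ is called \emph{good} if
\[
|\ip{w-w_t}{p-p'}|>2\Lambda^{T-t}\qquad\text{for all distinct }p,p'\in Q.
\]
Some coordinate of $p-p'$ is a nonzero integer. Once the other coordinate of $\xi_t$ is fixed, the pair $p,p'$ excludes at most five digits. So a uniformly random digit is good with probability at least $1-5|Q|^2/H=1-1/(20N)$.

Let $\xi_t$ be good, and let $e_t$ be the unique minimizer of $\ip{w-w_t}\cdot$ over $S_{t-1}$. It is a vertex of $\conv S_{t-1}$. However the instance is completed, \eqref{eq:tail} gives $|\beta(p)+\ip{w_t}p|\le\Lambda^{T-t}$ on $S_{t-1}$. Thus $e_t$ is also the unique minimizer of $\beta(p)+\ip wp$ over $S_{t-1}$. By Lemma~\ref{lem:instance}, \emph{if $e_t$ is deleted in step $t$, then the answer depends only on $\xi_1,\dots,\xi_t$ and $S_1,\dots,S_t$.}

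Against a deterministic algorithm, take $T=N$. At the $t$th call choose a good digit and put $S_t:=S_{t-1}\setminus\{e_t\}$. If the algorithm stops after fewer than $T$ calls, delete no further points. The digit $\xi_T$ is still free, so instances with different values of $\sigma^*$ agree with all the answers.

Against a randomized algorithm, take $T=\lfloor N/\nu\rfloor$, which we may assume to be positive. Delete all vertices of $\conv S_{t-1}$ in step $t$, and choose the digits independently and uniformly. Fix the random choices of the algorithm. As long as the earlier digits are good, the $t$th call is a function of them. Hence one of the first $T-1$ calls meets a digit that is not good with probability at most $1/20$. If this does not happen and the algorithm stops after fewer than $T$ calls, then its output is independent of $\xi_T$, and so it is correct with probability at most $1/H$. Therefore at least $T$ calls are made with probability at least $2/3-1/20-1/100>1/2$.
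\end{proof}

\subsection{Eulerian Graphs}

A graph is \emph{Eulerian} if $\partial$ is identically zero.

\begin{thm}\label{thm:euler}
For each $k\ge2$ there is an Eulerian graph with $4k+3$ nodes, $m=2k(2k+3)$ edges and no parallel edges, on which every randomized parametric algorithm has cost $\Omega(m)$.
\end{thm}
\begin{proof}
Take $s=1$, $u_1=(k+1,k+1)$ and $v_1=-(k+2,k+2)$. The edges come in opposite pairs, so the graph is Eulerian. The set $Q$ consists of $(k+1)^2$ distinct points on the diagonal. Condition~(a) holds for every generic $d$, and a median point satisfies~(b) with $N=\lfloor k^2/2\rfloor$. Apply Lemma~\ref{lem:lower} with $\nu=2$.
\end{proof}

\subsection{Non-Eulerian Graphs}

If $u_1$ and $v_1$ are linearly independent, then $Q_1$ alone violates~(a), because the points $q(C_0)$ and $q(C_1)$ are extreme. We use two thin rhombi that cross each other, so that these points lie deep inside.

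\begin{thm}\label{thm:general}
For each positive multiple $k$ of $4$ there is a graph with $4k+40$ nodes, $m=84k$ edges and no parallel edges, on which every deterministic parametric algorithm needs at least $k^2/8$ calls, and every randomized one has cost $\Omega(m^{4/3})$.
\end{thm}
\begin{proof}
Take $s=2$, $N=k^2/8$ and
\[
u_1=(20,1),\quad v_1=(-20,1),\qquad u_2=(1,20),\quad v_2=(1,-20).
\]
Let $p^*:=q(C_0)=(20k,20k)$. Then $q(C_1)=p^*+(0,2k)$ and $q(C_2)=p^*+(2k,2k)$. Let $d=(d_1,d_2)$ be generic with $\|d\|_\infty=1$, and call $\ip d{p-p^*}$ the \emph{height} of $p$. The three points $q(C_h)$ have height at least $-4k$.

Choose $h$ with $|d_h|=1$, and consider the points $q(C_{h-1})+iu_h+jv_h$ of $Q_h$ with $d_h(i-j)\le-k/2$. There are $\binom{k/2+2}2>N$ of them, and each has height at most $2k+2k-10k<-4k$. So no point of height at least $-4k$ is $d$-shallow. This proves~(b).

If $\ip d{u_h}$ and $\ip d{v_h}$ have the same sign for some $h$, then the lowest point of $Q_h$ is $q(C_{h-1})$ or $q(C_h)$. Hence $Q_h$ has no $d$-shallow point, which proves~(a). By Theorem~\ref{thm:jarnik}, Lemma~\ref{lem:lower} applies with $\nu=\Oh(m^{2/3})$.
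\end{proof}

\section{An Optimal Randomized Algorithm}\label{sec:upper}

The weaker randomized bound in Theorem~\ref{thm:general} is also the truth.

\begin{thm}\label{thm:upper}
There is a randomized parametric algorithm that always finds an optimal solution of~\eqref{eq:lp} and makes $\Oh(m^{4/3})$ calls in expectation.
\end{thm}

The algorithm peels the convex hull of the normal vectors of the almost tight constraints. Each phase chooses coordinates in which this hull is round. In these coordinates, a constant number of random calls removes a constant part of a convex layer.

\subsection{The Linear Program}

We write $x\preceq y$ if $x\le m^Cy$ for an absolute constant $C$, and $x\approx y$ if $x\preceq y\preceq x$. Let $z=(\kappa,\sigma)$, and write the constraints of~\eqref{eq:lp} as $\beta+\ip zp\ge0$. The \emph{normal} $p$ is $(-\partial(X),\delta(X))$ for a set $X$, and $(0,1)$ for the constraint $\sigma\ge0$.

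Two kinds of constraints are added, neither of which changes $\sigma^*$. If $G$ is Eulerian, we add $\kappa\le0$ and $\kappa+\sigma\ge0$. In all cases we add the redundant constraints $b(X)+\sigma m-\kappa\partial(X)\ge0$. Let $F(z)$ be the minimum of $\beta+\ip zp$ over all constraints. One call gives $F(z)$ and a minimizing constraint for any $z\in\R^2$. Indeed, for $\sigma\ge0$ the redundant constraints can be ignored. For $\sigma<0$ their values are at most those of the original ones, and a call at $(\kappa,0)$ finds the smallest. From now on, calls are understood in this sense.

All normals are integer points of $[-m,m]\times[0,m]$ with $p_2\ge p_1$, and both signs of $p_1$ occur. A normal is \emph{right} if $p_1>0$, and \emph{left} if $p_1\le0$ and $p\ne0$. Let $\omega:=(1,m+1)$. For a right $p$ and a left $p'$, the determinants $\det(p,p')$, $\det(p,\omega)$ and $\det(\omega,p')$ are positive integers. Hence
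\begin{equation}\label{eq:pair}
\omega=\lambda p+\lambda'p'\qquad\text{with }\lambda,\lambda'\approx1.
\end{equation}

Let $z^*=(\kappa^*,\sigma^*)$ minimize $\ip z\omega$ subject to all constraints. By duality, a right and a left constraint are tight at $z^*$. So $z^*$ is unique. It also minimizes $\sigma$, since $(0,1)$ lies in the cone of these two normals.

The algorithm stores all constraints it has seen. It starts with $\sigma\ge0$ and one right constraint, given by a singleton or by $\kappa+\sigma\ge0$. Let $\hat z$ minimize $\ip z\omega$ subject to the known constraints, and let
\[
\Delta:=\ip{z^*-\hat z}\omega
\]
be the \emph{gap}. It never increases. The \emph{slack} of a constraint is $\beta+\ip{z^*}p$. Let $f(p)$ be the least slack of a constraint with normal $p$, and put
\[
S(t):=\{p:f(p)\le t\}.
\]
A constraint that is a minimizer at some point has the least slack for its normal.

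\begin{lem}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(i)] $\Delta\approx\|\hat z-z^*\|_\infty\approx-F(\hat z)$, and either $\Delta=0$ or $1\preceq\Delta$.
\item[(ii)] If a right and a left constraint of slack at most $t$ are known, then $\Delta\preceq t$.
\item[(iii)] A minimizer $p$ at $y$ satisfies $f(p)\le3m\|y-z^*\|_\infty$.
\item[(iv)] Let $v\in\Z^2$, $t\ge0$ and $R>t+3m\|y-z^*\|_\infty$. A minimizer $p$ at $y+Rv$ satisfies $\ip vp\le\ip v{p'}$ for all $p'\in S(t)$.
\end{enumerate}
\end{lem}
\begin{proof}
For a right and a left normal of constraints tight at $z^*$, the two numbers $\ip{\hat z-z^*}p$ are at least $F(\hat z)$. Their combination~\eqref{eq:pair} is $-\Delta\le0$. So their absolute values are $\preceq-F(\hat z)$, and Cramer's rule gives $\|\hat z-z^*\|_\infty\preceq-F(\hat z)$. For such a pair of known constraints tight at $\hat z$, the numbers $\ip{z^*-\hat z}p$ are nonnegative and combine to $\Delta$. This gives $\|\hat z-z^*\|_\infty\preceq\Delta$. The reverse inequalities are immediate. Both points are rational with denominators $\preceq1$, which completes~(i).

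Statement~(ii) follows from~\eqref{eq:pair}, since $\ip{z^*-\hat z}p\le t$ for both constraints. For~(iii), compare $p$ with a constraint tight at $z^*$, and use that two normals have $\ell_1$-distance at most $3m$. Comparing $p$ with $p'$ in the same way gives $R\ip v{p-p'}\le t+3m\|y-z^*\|_\infty<R$. Integrality yields~(iv).
\end{proof}

The next lemma is the classical centre of gravity method.

\begin{lem}\label{lem:refine}
For any constant $C$, the gap can be divided by at least $m^C$ using $\Oh(\log m)$ calls.
\end{lem}
\begin{proof}
Make a call at $\hat z$. Every nonzero normal has $\ip{(-1,2)}p\ge1$, so the point $\hat z-F(\hat z)(-1,2)$ is feasible. Let $U$ be its objective value, and let $L:=\ip{\hat z}\omega$. Then $\Delta\le U-L\preceq\Delta$.

Let $K$ be the polygon given by the known constraints and $\ip z\omega\le U$. By~\eqref{eq:pair} its diameter is $\preceq U-L$. It contains all points of $\hat z+\operatorname{cone}\{(0,1),(-1,1)\}$ with objective value at most $U$. Thus its area is $\approx(U-L)^2$, and this remains true as $U$ and $L$ change.

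Make a call at the centroid of $K$. Either a constraint cuts it off, or it is feasible and $U$ can be lowered to its objective value. By Theorem~\ref{thm:centroid}, $\Oh(\log m)$ such calls divide $U-L$ by any prescribed constant power of $m$.
\end{proof}

A good guess of $z^*$ can be exploited even if its accuracy is unknown.

\begin{lem}\label{lem:sweep}
Given any $y\in\R^2$, one can achieve $\Delta\preceq\|y-z^*\|_\infty+1$ using $\Oh(m)$ calls.
\end{lem}
\begin{proof}
On a horizontal or vertical line, $F$ has at most $2m+1$ pieces. The bound on $|b|$ gives an interval containing all breakpoints. By Theorem~\ref{thm:es}, we can \emph{sweep} the line with $\Oh(m)$ calls, after which a minimizer is known at each of its points.

Let $E:=\|y-z^*\|_\infty+1$, and sweep the horizontal line through $y=(y_1,y_2)$. By Lemma~\ref{lem:basic}(iii) and~(iv), the minimizer at $y-(4mE,0)$ is right and has slack $\preceq E$. By~(ii), it remains to find a left constraint of slack $\preceq E$.

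If the line has no feasible point, take the minimizer at $y+(4mE,0)$. It has $p_1\le0$ and slack $\preceq E$. It is violated there, so $p\ne0$.

Otherwise the feasible points of the line form a segment, of length $\ell$, that contains $(\kappa^*,y_2)$. Sweep the vertical line through its midpoint as well. A known constraint with $p_1<0$ is tight at the right end of the segment. If $\ell\le2mE$, its slack is $\preceq E$. Suppose that $\ell>2mE$. A known constraint with $p_2>0$ is tight at the lowest feasible point of the vertical line, and this point is at most $E$ below the segment. The constraint holds at both ends of the segment, so $|p_1|\ell/2\le mE$. Hence $p_1=0$. The constraint is thus a lower bound on $\sigma$ attained by a feasible point, and its slack is zero.
\end{proof}

\subsection{Partial Peeling}

The following lemma extends the upper bound of~\cite{HL} to other lattices, and to steps that remove only a part of a layer. Sets of unit vectors are measured by the uniform probability measure.

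\begin{lem}\label{lem:peel}
Fix $0<\alpha\le1$. Let $\Gamma$ be a planar lattice that contains $8\Z^2$ with index $I$ and has no nonzero vector shorter than $1/m$. Let $S_0\supseteq S_1\supseteq\cdots$ be nonempty subsets of $\Gamma$ in a disc of radius $20$. Call step $i$ \emph{large} if, for a set of unit vectors $d$ of measure at least $\alpha$, the minimizer of $\ip d\cdot$ over $S_i$ is unique and is not in $S_{i+1}$. Then there are $\Oh(I^{2/3}+m)$ large steps.
\end{lem}
\begin{proof}
Since $|S_0|=\Oh(I)$, only $\Oh(I^{2/3})$ steps remove more than $I^{1/3}$ points. To count the other large steps, put
\[
\ell:=I^{-1/3},\qquad\varepsilon:=\frac\alpha{8(m+I^{2/3})}.
\]
Suppose that $\Gamma$ has $j>2$ primitive vectors of length at most $t$. In cyclic order they span, together with the origin, $j$ non-overlapping triangles of area at least $32/I$. Hence $j\le t^2I$. So the $j$th shortest primitive vector has length at least $\sqrt{j/I}$ for $j\ge3$, and
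\[
\sum_{v\text{ primitive},\ |v|\le\ell}\frac1{|v|}\le2m+\sum_{j\le I^{1/3}}\sqrt{I/j}\le2m+2I^{2/3}.
\]
For a fixed $v$, the unit vectors with $|\ip dv|<\varepsilon$ have measure at most $\varepsilon/|v|$. Discard every $d$ for which this holds with some nonzero $v\in\Gamma$ of length at most $\ell$. The discarded measure is at most $\alpha/4$.

Consider a large step removing at most $I^{1/3}$ points. The unit vectors for which a removed point $p$ is a minimizer form an arc. Discard also those within angle $\varphi:=\arcsin(\varepsilon/\ell)$ of an end of their arc. Their measure is at most $I^{1/3}\varphi/\pi\le\alpha/4$.

A set of measure at least $\alpha/2$ remains. Let $d$ belong to it, with minimizer $p$. Then $\ip d{p'-p}\ge\varepsilon$ for all other $p'\in S_i$. For $|p'-p|\le\ell$ this follows from the first discarding, and otherwise $\ip d{p'-p}\ge\ell\sin\varphi=\varepsilon$ by the second. So the average of $\min_{p\in S_i}\ip dp$ over $d$ grows by at least $\alpha\varepsilon/2$ in this step. This average never decreases and stays in an interval of length $40$. Hence there are at most $80/(\alpha\varepsilon)$ such steps.
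\end{proof}

\subsection{The Algorithm}

Algorithm~\ref{alg:main} shows the whole procedure. Here $a$ is a sufficiently large absolute constant. The constants hidden in $\preceq$ do not depend on $a$. One execution of the loop is called a \emph{phase}.

\begin{algorithm}[!ht]
\begin{algorithmic}[1]
\Loop
\State $z:=\hat z$, $\eta:=-F(z)$
\If{$\eta=0$} RETURN $z$\EndIf
\State Look for a triangle $p^1p^2p^3$ using at most four calls\label{line:triangle}
\If{a triangle is found}
\State Compute $y$ by Algorithm~\ref{alg:descent}
\State Apply Lemma~\ref{lem:sweep} to $y$
\EndIf
\State Divide the gap by at least $m^{6a}$ using Lemma~\ref{lem:refine}
\EndLoop
\end{algorithmic}
\caption{Randomized computation of the minimum spread}\label{alg:main}
\end{algorithm}

Line~\ref{line:triangle} works as follows. Let $p^1,p^2$ be the normals returned at $z\pm m^{4a}\eta(1,0)$. If their first coordinates differ, let $v$ be $p^2-p^1$ rotated by a right angle, and make calls at $z\pm m^{3a}\eta v$. Of the two answers, let $p^3$ be one farthest from the line $p^1p^2$. A triangle is found if $p^3$ is not on this line.

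Put $S^\circ:=S(m^{2a}\eta)$. By Lemma~\ref{lem:basic}, the first coordinates of $p^3$ and of all points of $S^\circ$ lie between those of $p^1$ and $p^2$. Also, no point of $S^\circ$ is farther from the line $p^1p^2$ than $p^3$. In particular, $S^\circ$ is collinear if no triangle is found.

Suppose that a triangle is found. In the plane of the normals, use coordinates in which
\[
p^1=(0,0),\qquad p^2=(8,0),\qquad p^3=(0,8).
\]
Let $o$ be the point $(2,2)$, and let $B_r$ be the disc of radius $r$ about $o$. The triangle contains $B_2$, and the previous paragraph gives
\[
S^\circ\subseteq[-8,16]\times[-8,8]\subseteq B_{20}.
\]
The original integer points form a lattice as in Lemma~\ref{lem:peel}, where $I$ is twice the original area of the triangle. We denote by $|\cdot|$ the new Euclidean norm and also its dual norm in the $z$-plane. Both are $\approx\|\cdot\|_\infty$. Discs, nets and angles refer to these norms, and $e(\theta)$ is the unit vector of angle $\theta$.

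Algorithm~\ref{alg:descent} approaches $z^*$ by maximizing the tilted function $\Phi(y):=F(y)-\ip yo$, where inner products keep their original meaning. Each step makes $\Oh(1)$ calls.

\begin{algorithm}[!ht]
\begin{algorithmic}[1]
\State $y:=z$, $r:=m^a\eta$
\For{$\lceil C(I^{2/3}+m)\rceil$ steps, where $C$ is a large absolute constant}
\State Choose $\theta\in[0,2\pi)$ uniformly at random
\State For $j=1,\dots,512$, call at $y^{(j)}:=y+2r\,e(\theta+2\pi j/512)$ and obtain $(\beta^{(j)},p^{(j)})$
\State Let $y'$ maximize $\hat\Phi(x):=\min_j\big(\beta^{(j)}+\ip x{p^{(j)}-o}\big)$; leave the loop if there is no maximum
\State $\gamma:=\hat\Phi(y')-\Phi(y')$
\State Call at the points of a $10^{-6}\gamma$-net of size $\Oh(1)$ in the disc of radius $2\gamma$ about $y'$
\State Let $y$ be a point of the net maximizing $\Phi$, and let $r:=21\cdot10^{-6}\gamma$
\EndFor
\State RETURN a point maximizing $\Phi$ among $z$ and the points called above
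\end{algorithmic}
\caption{Descent}\label{alg:descent}
\end{algorithm}

\begin{lem}\label{lem:descent}
Let $\tau$ be the least number with $\tau\ge1$ and $B_1\subseteq\conv S(\tau)$, and suppose that it exists. With probability at least $1/2$, Algorithm~\ref{alg:descent} returns a point within distance $41\tau$ of $z^*$.
\end{lem}
\begin{proof}
Let $r_0:=m^a\eta$, and put
\[
g(u):=\Phi(z^*+u)-\Phi(z^*)=\min_p\big(f(p)+\ip u{p-o}\big).
\]
If $|u|\le20000\,r_0$, the minimizers belong to $S^\circ\subseteq B_{20}$ by Lemma~\ref{lem:basic}(iii). Together with the definition of $\tau$, this gives
\begin{equation}\label{eq:sharp}
g(u)\le\tau-|u|\quad\text{for all }u,\qquad g(u)\ge-20|u|\quad\text{for }|u|\le20000\,r_0.
\end{equation}
A call is \emph{close} if it is within $2\tau$ of $z^*$. The call at $z$ is included here. We show that, up to and including the first close call, every step starts with $|y-z^*|\le r\le r_0$ and every call is within $20000\,r_0$ of $z^*$. By~\eqref{eq:sharp}, a close call then ensures that the output is within $41\tau$ of $z^*$.

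\paragraph{One step.}
The condition $|y-z^*|\le r\le r_0$ holds initially by Lemma~\ref{lem:basic}(i). Consider a step starting with this condition before any close call. Since $y$ has been called, $r>2\tau$. The vectors $u^{(j)}:=y^{(j)}-z^*$ have length between $r$ and $3r$. From~\eqref{eq:sharp} and $p^{(j)}\in B_{20}$ we get
\[
\ip{u^{(j)}}{p^{(j)}-o}\le-\tfrac12|u^{(j)}|,\qquad \mu:=\max_jf(p^{(j)})\le60r.
\]
As $|y-z^*|\le r$, the angle of $y-z^*+2r\,e(\theta)$ has derivative in $[2/3,2]$ with respect to $\theta$. Hence every unit vector $d$ is within $2\pi/512$ of some $u^{(j)}/|u^{(j)}|$. For this $j$,
\[
\ip d{p^{(j)}-o}\le-\tfrac12+\tfrac{40\pi}{512}\le-\tfrac14.
\]
Therefore $\hat\Phi(z^*+u)-\Phi(z^*)\le\mu-|u|/4$ for all $u$, and $y'$ exists. Since $\hat\Phi(y')\ge\hat\Phi(z^*)\ge\Phi(z^*)$, we obtain $|y'-z^*|\le4\mu$. Now~\eqref{eq:sharp} yields
\[
|y'-z^*|-\tau\le\gamma\le81\mu.
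\]
If $y'$ is not close, then $0<|y'-z^*|\le2\gamma$. The net thus lies within $4\gamma\le20000\,r$ of $z^*$, and one of its points is within $10^{-6}\gamma$ of $z^*$. If that point is not close either, then $\tau\le10^{-6}\gamma$. By~\eqref{eq:sharp}, the new $y$ is within $r':=21\cdot10^{-6}\gamma$ of $z^*$. Moreover,
\begin{equation}\label{eq:drop}
60r'<\mu\le60r,
\end{equation}
so the condition is maintained.

\paragraph{The number of steps.}
We apply Lemma~\ref{lem:peel} to the decreasing sets $S(60r)\subseteq B_{20}$, which are nonempty. For all but finitely many $\theta$, the function $\ip{y-z^*+2r\,e(\theta)}\cdot$ has a unique minimizer $\bar p(\theta)$ over $S(60r)$. Write $\theta_j:=\theta+2\pi j/512$. The point $p^{(j)}$ belongs to $S(60r)$ and minimizes $f+\ip{u^{(j)}}\cdot$. Hence $f(p^{(j)})\le f(\bar p(\theta_j))$, and so
\[
\mu\le M(\theta):=\max_jf(\bar p(\theta_j)).
\]
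Let $M_0$ be a median of $M(\theta)$. With probability at least $1/2$ we have $\mu\le M_0$. In that case, unless the step makes a close call, \eqref{eq:drop} shows that no point with $f(p)\ge M_0$ belongs to $S(60r')$.

On the other hand, $M(\theta)\ge M_0$ with probability at least $1/2$. By the union bound, $f(\bar p(\theta))\ge M_0$ with probability at least $1/1024$. By the bound on the derivative, the corresponding directions have measure at least $\alpha:=1/1536$.

Thus, given the past, each step is large or makes a close call with probability at least $1/2$. By Lemma~\ref{lem:peel}, the expected number of steps until a close call is $\Oh(I^{2/3}+m)$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The output is correct by Lemma~\ref{lem:basic}(i). At the start of a phase, let $P:=\conv S(m^{5a}\Delta)$, and let $\mathcal A\le2m^2$ be its area in the original coordinates. These polygons are nested. By Lemma~\ref{lem:basic}, $P$ contains $p^1,p^2,p^3$ and the normal returned at $z$. So $I\le2\mathcal A$. The phase makes $\Oh(\mathcal A^{2/3}+m)$ calls if it finds a triangle, and $\Oh(\log m)$ calls otherwise.

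Mark the data of the next phase by primes. We always have $m^{5a}\Delta'\le m^{-a}\Delta\le\eta$, so $P'\subseteq\conv S^\circ$. If no triangle is found, this gives $\mathcal A'=0$.

Suppose that a triangle is found. We claim that, with probability at least $1/2$, either $\Delta'=0$ or $B_1\not\subseteq P'$. This is certain if the number $\tau$ of Lemma~\ref{lem:descent} does not exist. Otherwise Lemmas~\ref{lem:descent} and~\ref{lem:sweep}, followed by the last line of the phase, give $m^{5a}\Delta'<\tau$ with probability at least $1/2$. If $\Delta'>0$, then $m^{5a}\Delta'\ge1$, and the minimality of $\tau$ proves the claim.

If $B_1\not\subseteq P'$, then $P'$ misses an open disc of radius $1/2$ contained in $B_2\subseteq P$. As $P'\subseteq B_{20}$, it follows that $\mathcal A\ge\zeta\mathcal A'$ with $\zeta:=1+1/1600$. Consequently, in expectation only $\Oh(1)$ phases start with $\mathcal A\in[\zeta^i,\zeta^{i+1})$, for each integer $i$. A positive $\mathcal A$ is at least $1/2$. Summing a geometric series, the phases with $\mathcal A>0$ make $\Oh(m^{4/3}+m\log m)$ calls in expectation.

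Once $\mathcal A=0$, no triangle is found and $P$ contains at most $2m+1$ integer points. The first call of each phase but the last returns a violated constraint. Its normal lies in $P$ and has not been returned before. These phases therefore make $\Oh(m\log m)$ calls in total.
\end{proof}

\section{Weighted Balanced Submodular Flows}\label{sec:weighted}

For positive weights $c$, the weighted spread of $x$ is $\max_ec(e)x(e)-\min_ec(e)x(e)$. With $\tilde c:=1/c$, its minimum is given by~\eqref{eq:lp} with $\delta_{\tilde c}$ and $\partial_{\tilde c}$ in place of $\delta$ and $\partial$, and calls are changed in the same way. If $\tilde c$ is integral, both the program and the calls coincide with those of the unweighted graph having $\tilde c(e)$ parallel copies of each edge $e$.

\begin{thm}\label{thm:weighted}
For each even $n\ge8$ there is a weighted graph with $n$ nodes, at most $4n$ edges and $\tilde c(e)\in\{1,\dots,n\}$, on which every randomized parametric algorithm has cost $\Omega(n^2)$. On the other hand, whenever $\tilde c$ is integral, a deterministic parametric algorithm finds the minimum weighted spread with $\Oh(n^2\log\sum_e\tilde c(e))$ calls.
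\end{thm}
\begin{proof}
For the lower bound, take the frame of Theorem~\ref{thm:euler} with $|R^-|=|R^+|=2$, so that $n=2k+4$. Keep the edges in opposite pairs and use all four nodes of $R^\pm$. Lemma~\ref{lem:lower} still gives cost $\Omega(k^2)$. Merging parallel edges leaves at most $8k$ edges, each with $\tilde c(e)\le k+2$.

For the upper bound, pass to the graph with $m=\sum_e\tilde c(e)$ edges, and repeat Lemma~\ref{lem:refine} until $F(\hat z)=0$. All calls have $\sigma\ge0$, so the redundant constraints are never used. By~\eqref{eq:pair}, in each round some known constraint tight at $\hat z$ has slack $\approx\Delta$. If the constant in Lemma~\ref{lem:refine} is large enough, these slacks decrease by a factor of at least $4$ from round to round. With at most three exceptions, they are values of the nonnegative submodular function $b+\sigma^*\delta-\kappa^*\partial$. By Theorem~\ref{thm:ggj}, there are $\Oh(n^2)$ rounds.
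\end{proof}

In the hard instances $\partial_{\tilde c}$ vanishes, so the lower bound also holds when $\kappa$ is fixed. For that subproblem, $n^2+\Oh(m\log^2m)$ calls are used in~\cite[Theorem~4.5]{JS}. No parametric algorithm can avoid the quadratic term.

\section{Conclusions}

Among deterministic parametric algorithms, the bounds $\Oh(m)$ and $\Oh(m^2)$ of J\"uttner and Szab\'o are best possible. Randomization lowers the second one to $\Theta(m^{4/3})$ and leaves the first unchanged. A deterministic algorithm with $o(m^2)$ minimizations must therefore access $b$ in some other way. Our weighted upper bound depends on the size of the weights, and we do not know whether a nearly quadratic number of calls suffices for arbitrary positive weights.

\end{document}
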